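# Locally 2-Optimal Set Partitions of Vectors: Polynomial in the Plane, PLS-Complete in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition of a set into two parts is locally 2-optimal if no relocation of one or two elements brings the two sums closer. For real inputs of any sign and precision, Gokcesu and Gokcesu find such a partition in quadratic time. We ask in how many dimensions the problem stays tractable when the inputs are vectors and closeness is measured by a norm. The answer is two, unless all of PLS is solvable in polynomial time. For every norm on the plane, and in particular for complex inputs, we give an algorithm whose number of operations is polynomial in the number of inputs alone, although local search itself may take exponentially many steps. In three dimensions, the problem is PLS-complete for norms given by nine linear forms. For the maximum norm, it is PLS-complete with four coordinates.

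## I. Introduction

### A. Vector Partition Problem

In the set partition problem, we split $N$ numbers into two groups whose sums are as close as possible. The problem is NP-hard [1]. Gokcesu and Gokcesu [2] relax the goal to a partition that cannot be improved by relocating at most two elements. Their $O(N^2)$ algorithm needs neither positive nor integer inputs.

Their definition also makes sense for complex numbers and, with a norm in place of the absolute value, for vectors. Their algorithm, however, relies on the order of the real line. We study whether tractability depends on this order.

### B. Example Applications

Vectors appear whenever several quantities must be balanced together. A job assigned to one of two servers consumes both time and memory, and a player assigned to one of two teams has several skills. Under the maximum norm, the task is called multidimensional two-way number partitioning, and its heuristics use local search as a subroutine [3], [4]. Local search on signed vector sums has also been studied in discrepancy minimization [5].

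### C. Existing Algorithms

For real inputs, quadratic time suffices for 2-optimality [2] and for swap optimality with prescribed cardinalities [6]. Rohwedder, Safari and Vredeveld [7] show that every improving sequence of 2-opt moves on numbers has length $O(N^4)$. They also show that moves of three elements allow exponentially long sequences. These upper bounds follow an idea that goes back to Brucker, Hurink and Werner [8]: once a move changes which side is heavier, it is too large to be used again.

Hardness of finding local optima is expressed by PLS-completeness [9]. In unbounded dimension, our problem inherits it from local Max-Cut [10]. Indeed, give each edge a coordinate in which its two endpoints carry its weight. The $\ell_1$ norm of the difference of sums is then twice the uncut weight. We know of no earlier polynomial algorithm or PLS-hardness result for our problem in any fixed dimension $d\ge2$.

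### D. Contributions

1. For every norm on $\mathbb R^2$, a locally 2-optimal partition can be found with a number of operations polynomial in $N$ (Theorems 1 and 2).
2. For the maximum norm on $\mathbb R^4$, the problem is PLS-complete (Theorem 3).
3. On $\mathbb R^3$, it is PLS-complete when the norm is the largest absolute value of nine given linear forms (Theorem 4).

Thus, for the maximum norm, inputs spanning two dimensions are easy and inputs spanning three are hard.

We use three classical tools: dynamic programming on rounded inputs [11], equations written in the digits of integers [1], and copies of a circuit that take turns computing the next solution [10], [12]. To these we add a planar lemma that turns an approximate computation into the exact exclusion of moves. We also give a way to write and erase three circuit copies within three dimensions.

### E. Organization

- Section II defines the problem.
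- Section III gives the planar algorithm and its basic lemmas.
- Section IV proves its complexity and correctness.
- Section V proves the hardness results.
- Section VI concludes.

## II. Locally 2-Optimal Vector Partition Problem

Let $x_1,\dots,x_N\in\mathbb R^d$, with repetitions allowed, and let $\|\cdot\|$ be a norm. Define the linear map
$$D(y)=\sum_{n=1}^N y_nx_n,\qquad y\in\mathbb R^N.$$
A partition is a vector $s\in\{\pm1\}^N$, and $D(s)$ is the difference of its two sums.

A *move* is a vector $m\in\{0,\pm1\}^N$ with one or two nonzero entries. There are $2N^2$ moves. A move is *available* at $s$ if it agrees with $s$ on its support, and it then leads to $s-2m$. It is *improving* at $s$ if, in addition, $\|D(s-2m)\|<\|D(s)\|$.

**Definition 1.** A partition is *locally 2-optimal* if no move is improving at it.

For $d=1$, this is the notion of [2]. An *operation* is an arithmetic operation, a comparison of numbers, or a comparison of the norms of two vectors. Distances, including the distance $\operatorname{dist}$ from a point to a set, are taken in the given norm.

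To construct instances, we use affine maps $\Phi(w)=b+\sum_n w_nu_n$ of bits $w_n\in\{0,1\}$. Take the inputs $x_n=u_n$ and one extra input $x_0=2b+\sum_nu_n$. Since $s$ and $-s$ are equivalent, we may assume $s_0=1$. Then
$$D(s)=2\Phi(w),\qquad\text{where } s_n=2w_n-1. \tag{1}$$
Hence a locally 2-optimal partition gives a *local minimum* of $\|\Phi\|$, meaning a point where no change of at most two bits decreases it.

The step-counting arguments for real inputs fail already for complex ones.

**Proposition 1.** *For every $K\ge1$, there are $2K+1$ complex numbers that admit at least $2^K$ consecutive improving moves, each relocating one element.*

*Proof.* For $1\le k\le K$, let $o_k=\sum_{k<j\le K}10^j$. Level $k$ has two bits $a_k,b_k$ of size $10^k$, with thresholds $o_k+10^k$ and $o_k+2\cdot10^k$, respectively. Let $S$ be the total size of the bits that are set, and let $L$ be their total of size times threshold. Put $f=S^2-2L$. Setting a bit decreases $f$ if the mean of the old and new values of $S$ is below its threshold. Clearing it decreases $f$ if this mean is above its threshold.

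Let $\mathrm{Run}(0)$ do nothing. For $k\ge1$, $\mathrm{Run}(k)$ starts with $S=o_k$ and with levels $1,\dots,k$ clear, and proceeds as follows:

1. Set $a_k$ and perform $\mathrm{Run}(k-1)$.
2. Set $b_k$, then clear all set bits of lower levels.
3. Clear $a_k$ and perform $\mathrm{Run}(k-1)$.

The lower levels have total size below $\frac29 10^k$ and thresholds below $o_k+2\cdot10^k$. Hence every change decreases the integer $f$, and $\mathrm{Run}(K)$ makes at least $2^K$ changes.

Choose $H>\max L$ and let $\Phi=S+\mathrm i(H-L/H)$. Then $|\Phi|^2=H^2+f+(L/H)^2$, and the last term lies in $[0,1)$. Every change therefore decreases $|\Phi|$, and (1) applies. ∎

## III. Finding a Locally 2-Optimal Solution in the Plane

Let $d=2$. All sets of moves below are closed under negation. For such a set $\mathcal M$, define
$$\mathcal F(s,\mathcal M)=\{t\in\{\pm1\}^N:\ t-s\in\operatorname{span}\mathcal M\},$$
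$$\rho(\mathcal M)=\min_{a\in D(\mathcal M)}\ \max_{m\in\mathcal M}\ \operatorname{dist}\big(D(m),\{0,a,-a\}\big),$$
with $\rho(\emptyset)=0$. If $s'\in\mathcal F(s,\mathcal M)$ and $\mathcal M'\subseteq\mathcal M$, then $\mathcal F(s',\mathcal M')\subseteq\mathcal F(s,\mathcal M)$.

The algorithm keeps the moves that may still be improving and discards at least one in each round. Two kinds survive a round. The short moves, kept in $\mathcal T$, barely change the difference of sums. The antipodal moves, kept in $\mathcal A$, nearly negate it. A radius $h$ confines the search to a region in which the discarded moves are harmless. The value $h=\infty$ means that there is no confinement and no restriction on the moves in $\mathcal A$.

Let $Q=5000N^6$. The steps are as follows.

1. Choose any partition $s$. Set $\mathcal T=\emptyset$ and $h=\infty$, and let $\mathcal A$ contain all moves.
2. Let $\mathcal M=\mathcal T\cup\mathcal A$. If $\mathcal M=\emptyset$, output $s$. Otherwise, set
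$$\varepsilon=\rho(\mathcal M)/Q,\qquad \mathcal C=\{\pm D(s)\}\cup D(\mathcal A).$$
3. Compute the list $\mathcal L\subseteq\mathcal F(s,\mathcal M)$ of Lemma 2. Among the $t\in\mathcal L\cup\{s\}$ with $\operatorname{dist}(D(t),\mathcal C)\le4h$, let $s'$ minimize $\|D(t)\|$.
4. If $\operatorname{dist}(D(s'),\mathcal C)>2h$, replace $(s,\mathcal T,\mathcal A,h)$ by $(s',\emptyset,\mathcal T,\infty)$ and go to Step 2.
5. If $\varepsilon=0$, output $s'$.
6. Set $h'=12N^2\varepsilon$ and $\mathcal T'=\{m\in\mathcal M:\|D(m)\|\le3\varepsilon\}$.
7. Start with $\mathcal A'=\emptyset$ and $\mathcal C'=\{\pm D(s')\}$. While some $m\in\mathcal M\setminus(\mathcal T'\cup\mathcal A')$ has $\operatorname{dist}(D(m),\mathcal C')\le6h'$, add $\pm m$ to $\mathcal A'$ and $\pm D(m)$ to $\mathcal C'$.
8. Replace $(s,\mathcal T,\mathcal A,h)$ by $(s',\mathcal T',\mathcal A',h')$ and go to Step 2.

The first lemma is where we use that a move involves at most two elements.

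**Lemma 1.** *Given $\mathcal M$, we can compute in $O(N^3)$ operations disjoint index sets, called blocks, together with signs $\omega_n$ and vectors $b_n$, with the following properties.*

*(a) A partition $t$ lies in $\mathcal F(s,\mathcal M)$ if and only if $\sum_{n\in B}\omega_n(t_n-s_n)=0$ for every block $B$.*

*(b) Each $b_n$ is given as a sum of at most $4N$ vectors from $D(\mathcal M)$, and every $t\in\mathcal F(s,\mathcal M)$ satisfies*
$$D(t)=D(s)-\sum_{n:\,t_n\ne s_n}s_nb_n.$$

*In particular, if $\|D(m)\|\le\sigma$ for all $m\in\mathcal M$, then $\|D(t)-D(s)\|\le4N^2\sigma$ on $\mathcal F(s,\mathcal M)$.*

*Proof.* Join two indices if they form the support of a move in $\mathcal M$. The span of $\mathcal M$ is a direct sum over the connected components of this graph. In a component $B$, choose a spanning tree with root $r$. Following the tree, write each unit vector as $e_n=\omega_ne_r+\pi_n$, where $\omega_n=\pm1$ and $\pi_n$ is a sum of at most $N-1$ moves of $\mathcal M$. Every $y$ supported in $B$ then satisfies
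$$y=\Big(\sum_{n\in B}\omega_ny_n\Big)e_r+\sum_{n\in B}y_n\pi_n. \tag{2}$$

Suppose that every move of $\mathcal M$ in $B$ satisfies $\sum\omega_nm_n=0$. By (2), these moves span exactly the hyperplane $\sum\omega_ny_n=0$ of $\mathbb R^B$. We declare $B$ a block and set $b_n=D(2\pi_n)$.

Otherwise, some move has $\sum\omega_nm_n\ne0$. This sum is $\pm1$ if the move has one nonzero entry and $\pm2$ if it has two. In both cases, (2) with $y=m$ expresses $2e_r$ as a sum of at most $2N$ moves. Hence each $2e_n$ is a sum of at most $4N$ moves, and the span is all of $\mathbb R^B$. We set $b_n=D(2e_n)$.

This proves (a). For (b), note that $t_n-s_n\in\{0,-2s_n\}$, and apply (2) to the restriction of $t-s$ to each block. ∎

The next lemma approximates every possible step by a step on a short list. Its error in the direction transverse to the move has a sign of our choice.

**Lemma 2.** *Let $\mathcal M\neq\emptyset$ and $\varepsilon=\rho(\mathcal M)/Q$. In $O(N^{12}Q^2)$ operations, we can compute a list $\mathcal L\subseteq\mathcal F(s,\mathcal M)$ of size $O(N^{10}Q^2)$ with the following property. Let $t\in\mathcal F(s,\mathcal M)$, let $m\in\mathcal M$ be available at $t$, and let $\zeta=\pm1$. Then $m$ is available at some $t'$ such that $t',\,t'-2m\in\mathcal L$ and*
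$$\|D(t')-D(t)\|\le\varepsilon,\qquad \zeta\det\big(D(m),D(t')-D(t)\big)\le0.$$

*Proof.* Let $a$ attain $\rho=\rho(\mathcal M)$. By Lemma 1, we can write $b_n=k_na+f_n$ with integers $|k_n|\le4N$ and $\|f_n\|\le4N\rho$.

Choose $p,q$ among the $f_n$ to maximize $|\det(p,q)|$. If all these determinants vanish, let $p$ be a longest $f_n$ and let $q=0$. In either case $f_n=\alpha_np+\beta_nq$ with $|\alpha_n|,|\beta_n|\le1$; in the first case this is Cramer's rule. Put $G=4N^2Q$, and let $\hat\alpha_n,\hat\beta_n$ be integers nearest to $G\alpha_n,G\beta_n$, found by binary search. Then
$$\|f_n-(\hat\alpha_np+\hat\beta_nq)/G\|\le4N\rho/G=\varepsilon/N.$$

Give a partition $t$ the label $\sum_{n:\,t_n\ne s_n}s_n(k_n,\hat\alpha_n,\hat\beta_n)$. There are $O(N^8Q^2)$ labels. Two members of $\mathcal F(s,\mathcal M)$ with the same label have values of $D$ within $\varepsilon$ of each other.

Fix $m$ and $\zeta$. For each label, consider the members of $\mathcal F(s,\mathcal M)$ that have this label and at which $m$ is available. If there are any, choose one, $t'$, that minimizes $\zeta\det(D(m),D(t'))$ exactly. Put $t'$ and $t'-2m$ into $\mathcal L$. Doing this for all $m$ and $\zeta$ gives the stated property.

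The minimized quantity is additive over the indices, so dynamic programming applies. We process the indices with each block consecutive. The state consists of the partial label and the partial sum of the constraint in Lemma 1(a), which must vanish at the end of each block. Availability of $m$ fixes at most two signs. There are $N$ layers with $O(N^9Q^2)$ states each, and $O(N^2)$ pairs $(m,\zeta)$. ∎

We now come to the geometric step. Think of $z+\delta\to z-\delta$ as an improving step and of $z'+\delta\to z'-\delta$ as its approximation.

**Lemma 3.** *Let $z,z',\delta\in\mathbb R^2$ and $\tau,\varepsilon\ge0$ satisfy*
$$\|z-\delta\|<\|z+\delta\|\le\tau,\qquad \|z'+\delta\|\ge\tau,\qquad\|z'-\delta\|\ge\tau,$$
$$\|z'-z\|\le\varepsilon,\qquad\det(\delta,z)\det(\delta,z'-z)\le0.$$
*Then $\|\delta\|\le3\varepsilon$ or $\|z\|\le3\varepsilon$.*

*Proof.* The assumptions imply $\delta\ne0$, $\|\delta\|<\tau$, $\|z\|<\tau$ and
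$$\tau-\varepsilon\le\|z\pm\delta\|\le\tau. \tag{3}$$

First suppose that the segment $[z,z']$ meets the line $\mathbb R\delta$. Then $\|z-\lambda\delta\|\le\varepsilon$ for some $\lambda$. By (3), the numbers $|\lambda+1|\,\|\delta\|$ and $|\lambda-1|\,\|\delta\|$ differ by at most $3\varepsilon$. This means
$$2\min(|\lambda|,1)\,\|\delta\|\le3\varepsilon.$$
If $|\lambda|\ge1$, then $\|\delta\|\le\frac32\varepsilon$. Otherwise $\|z\|\le\frac52\varepsilon$.

Now suppose that the segment misses the line. By the determinant condition, $z'=\mu z+\lambda\delta$ with $0<\mu\le1$. For $-1\le\nu<1$, convexity gives $\|z+\nu\delta\|<\tau$, and so
$$\|\mu z+\nu\delta\|\le\mu\|z+\nu\delta\|+(1-\mu)\|\delta\|<\tau.$$
Since $\|z'\pm\delta\|\ge\tau$, neither of $\lambda\pm1$ lies in $[-1,1)$. Hence $|\lambda|\ge2$.

Write $\delta=\theta z+(z'-z)/\lambda$, where $\theta=(1-\mu)/\lambda$ and $|\theta|\le\frac12$. One of $z\pm\delta$ has norm at most
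$$(1-|\theta|)\|z\|+\varepsilon/2\le\tau-|\theta|\,\|z\|+\varepsilon/2.$$
By (3), $|\theta|\,\|z\|\le\frac32\varepsilon$. Therefore $\|\delta\|\le2\varepsilon$. ∎

## IV. Analyses of the Planar Algorithm and Its Output

We show that three invariants hold whenever Step 2 is entered. Here $\mathcal C=\{\pm D(s)\}\cup D(\mathcal A)$, a set symmetric about the origin.

- **(I1)** Every $m\in\mathcal T$ has $\|D(m)\|\le h/(4N^2)$.
- **(I2)** $\rho(\mathcal M)\le24N^2h$.
- **(I3)** Let $t\in\mathcal F(s,\mathcal M)$ satisfy $\|D(t)\|\le\|D(s)\|$ and $\operatorname{dist}(D(t),\mathcal C)\le5h$. Then every improving move $m$ at $t$ either lies in $\mathcal T$, or lies in $\mathcal A$ and satisfies $\|D(t)-D(m)\|\le h$.

They hold trivially after Step 1. By the choice of $Q$, (I2) implies
$$204N^4\varepsilon\le h. \tag{4}$$
Step 3 always gives $s'\in\mathcal F(s,\mathcal M)$ with $\|D(s')\|\le\|D(s)\|$, because $s$ is a candidate.

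**Lemma 4.** *Assume the invariants, and let $s'$ be chosen in Step 3. Let $t\in\mathcal F(s,\mathcal M)$ satisfy $\|D(t)\|\le\|D(s')\|$ and $\operatorname{dist}(D(t),\mathcal C)\le3h$. Then every improving move $m$ at $t$ lies in $\mathcal M$ and satisfies*
$$\|D(m)\|\le3\varepsilon\quad\text{or}\quad\|D(t)-D(m)\|\le3\varepsilon.$$

*Proof.* By (I3), $m\in\mathcal M$. Put $\delta=D(m)$ and $z=D(t)-\delta$. Choose $\zeta$ with $\zeta\det(\delta,z)\ge0$, take $t'$ from Lemma 2, and put $z'=D(t')-\delta$.

We check that both $t'$ and $t'-2m$ were candidates in Step 3. By (4), $\varepsilon\le h/2$, so $\operatorname{dist}(D(t'),\mathcal C)\le\frac72h$. If $m\in\mathcal T$, then $\|2\delta\|\le h/2$ by (I1), so $D(t'-2m)$ is within $4h$ of $\mathcal C$. Otherwise, $m\in\mathcal A$ and $\|z\|\le h$ by (I3). Then $D(t'-2m)=z'-\delta$ is within $h+\varepsilon$ of $-\delta\in\mathcal C$.

Thus $\|z'\pm\delta\|\ge\|D(s')\|$, and Lemma 3 applies with $\tau=\|D(s')\|$. ∎

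**Lemma 5.** *Each return to Step 2 preserves the invariants and strictly shrinks $\mathcal M$.*

*Proof.* *Return from Step 4.* Here $h$ is finite and $2h<\operatorname{dist}(D(s'),\mathcal C)\le4h$. By (I1) and Lemma 1, every $t\in\mathcal F(s',\mathcal T)$ has $\|D(t)-D(s')\|\le h$. Therefore
$$h<\operatorname{dist}(D(t),\mathcal C)\le5h.$$
If also $\|D(t)\|\le\|D(s')\|$, then (I3) applies to $t$, and its second alternative is impossible. So every improving move at $t$ lies in $\mathcal T$. This is the new (I3). The new (I1) and (I2) are trivial.

If $\mathcal A$ were empty, then $s'\in\mathcal F(s,\mathcal T)$ would give $\|D(s')-D(s)\|\le h$, contrary to the test in Step 4. The sets $\mathcal T$ and $\mathcal A$ are always disjoint, so $\mathcal M$ shrinks.

*Return from Step 8.* Here $\varepsilon>0$ and $\operatorname{dist}(D(s'),\mathcal C)\le2h$. Let $\mathcal M'=\mathcal T'\cup\mathcal A'\subseteq\mathcal M$. The new (I1) holds because $3\varepsilon=h'/(4N^2)$.

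Step 7 has at most $2N^2$ iterations. Hence every point of $\mathcal C'$ is within $12N^2h'$ of $\{\pm D(s')\}$. Any two vectors of $D(\mathcal A')$ therefore agree up to sign within $24N^2h'$, while those of $D(\mathcal T')$ are within $3\varepsilon$ of zero. It follows that
$$\rho(\mathcal M')\le24N^2h'=288N^4\rho(\mathcal M)/Q<\rho(\mathcal M).$$
This gives the new (I2) and shows that $\mathcal M'\ne\mathcal M$.

For the new (I3), let $t\in\mathcal F(s',\mathcal M')$ satisfy $\|D(t)\|\le\|D(s')\|$ and $\operatorname{dist}(D(t),\mathcal C')\le5h'$. By (4), the distance from $D(t)$ to $\{\pm D(s')\}$ is at most
$$17N^2h'=204N^4\varepsilon\le h.$$
Since $\mathcal C$ is symmetric, $\operatorname{dist}(D(t),\mathcal C)\le3h$. Let $m\notin\mathcal T'$ be improving at $t$. Lemma 4 gives $m\in\mathcal M$ and $\|D(t)-D(m)\|\le3\varepsilon\le h'$. Hence $\operatorname{dist}(D(m),\mathcal C')\le6h'$, and the stopping rule of Step 7 gives $m\in\mathcal A'$. ∎

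**Theorem 1.** *For every norm on $\mathbb R^2$, the algorithm stops after $O(N^{26})$ operations. For rational inputs, it runs in polynomial bit complexity whenever the norms of rational vectors can be compared in polynomial time.*

*Proof.* By Lemma 5, there are at most $2N^2+1$ rounds. In each round, computing $\mathcal L$ and comparing its members with the $O(N^2)$ points of $\mathcal C$ takes $O(N^{12}Q^2)=O(N^{24})$ operations. This dominates the other steps.

Each value of $\rho$ and $\varepsilon$, and each finite $h$, is a rational multiple of the norm of an integer combination of the inputs. The multiplier and the coefficients have $O(\log N)$ bits. Hence every distance test is a comparison of two norms. The remaining numbers are small integers, coordinates of such combinations, their determinants, and quotients of these. All have polynomial length. ∎

**Theorem 2.** *The output is locally 2-optimal.*

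*Proof.* If the algorithm stops in Step 2, apply (I3) with $t=s$ and $\mathcal M=\emptyset$. If it stops in Step 5, apply Lemma 4 with $t=s'$ and $\varepsilon=0$. An improving move would satisfy $D(m)=0$ or $D(m)=D(s')$. Then $D(s'-2m)=\pm D(s')$, so the move is not improving. ∎

The proofs are unchanged if only the swaps $e_i-e_j$ count as moves. The cardinalities of the initial partition are then preserved. Thus the problem of [6] is also polynomially solvable in every normed plane.

## V. Hardness of Finding a Solution Beyond the Plane

For integer inputs and norms given by integer linear forms, our problem lies in PLS, because the $O(N^2)$ neighbors of a partition can be evaluated directly. We reduce from the following generic problem, whose PLS-completeness is immediate from the definition of the class [9].

> Given circuits $\operatorname{next}:\{0,1\}^\ell\to\{0,1\}^\ell$ and $\operatorname{cost}:\{0,1\}^\ell\to\{0,\dots,2^\ell-1\}$, find $y$ with $\operatorname{cost}(y)\le\operatorname{cost}(\operatorname{next}(y))$.

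Let $\operatorname{code}(y)$ be the integer whose base-4 digits are the $\ell$ bits of $\operatorname{cost}(y)$, most significant first, followed by the bits of $y$. It suffices to find $y$ with
$$\operatorname{code}(y)<\operatorname{code}(\operatorname{next}(y))+1. \tag{5}$$
By (1), we need a rational affine map $\Phi$ such that every local minimum of $\|\Phi\|$ reveals such a $y$. Denominators can be cleared at the end. Apart from this, the notation below is independent of the earlier sections.

### A. Registers

Build a circuit of NAND gates with inputs $y$ and a mode bit $\mu$. Its first part depends only on $y$, uses every bit of $y$, and computes $\operatorname{cost}(y)$. Its second part outputs the digits of $\operatorname{code}(y)$ if $\mu=0$, and those of $\operatorname{code}(\operatorname{next}(y))$ if $\mu=1$. All outputs are distinct gates.

A *register* $w$ consists of the bits $y$ and $\mu$ and, for each gate, an output bit $p$ and an auxiliary bit $q$. A gate whose input bits are $u,v$ has the *residual*
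$$u+v+2p+q-3\in[-3,2].$$
Given $u$ and $v$, exactly one pair $(p,q)$ makes the residual zero, and that pair has $p=\operatorname{NAND}(u,v)$. For $i\in\{0,1\}$, call $w$ *$i$-valid* if $\mu=i$ and all residuals vanish. Each input $y$ has exactly one $i$-valid content.

We use the following affine functions of $w$.

- $U$ has the residuals of the first part as signed decimal digits, in topological order with the most significant first.
- $V$ is formed in the same way from $\mu$, followed by the residuals of the second part. Let $T$ be the place value of its leading digit, so that $V-iT$ has leading digit $\mu-i$.
- $c$ is the base-4 number formed by the cost outputs of the first part, followed by $y$.
- $g$ is the base-4 number formed by the outputs of the second part.

A 0-valid register has $c=g=\operatorname{code}(y)$. A 1-valid register has $c=\operatorname{code}(y)$ and $g=\operatorname{code}(\operatorname{next}(y))$.

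Let $R\ge1$ be an integer of polynomial length that bounds $|U|$, $|V|+T$, $c$ and $g$ for all contents. Set
$$M=100R,\qquad A=M^2U+V.$$
Then $|A-iT|\le M^3/50$ for $i\in\{0,1\}$.

**Lemma 6.**

*(a) If $w$ is not $i$-valid, some change of at most two bits, called a repair, decreases $|A-iT|$ by at least $1$. If the repair changes $c$, the decrease is at least $M^2/2$. The repair changes only bits in which $w$ differs from the $i$-valid content with the same $y$. In particular, $A=iT$ if and only if $w$ is $i$-valid.*

*(b) If $c\ne\operatorname{code}(y')$, some change of one bit decreases $|c-\operatorname{code}(y')|$ by at least $1$.*

*(c) Every bit has a positive integer coefficient $k$ in $A$. Its coefficient in $c$ lies in $[0,k/(100M)]$, and its coefficient in $g$ lies in $[0,R]$.*

*Proof.* (a) Read the digits of $U$ and then those of $V-iT$. Make the first nonzero digit vanish by resetting its pair $(p,q)$, or the bit $\mu$. The earlier digits are zero and stay zero, so the new bit values are those of the valid content.

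Let the repaired digit have place value $10^e$. The later digits of the same number contribute less than $10^e/3$ in absolute value, both before and after the repair. So the absolute value of this integer falls from above $\frac23 10^e$ to below $\frac13 10^e$. If the digit belongs to $U$, then $|A-iT|$ falls by at least $M^2-2R\ge M^2/2$. Otherwise $U$ stays zero and $c$ is unchanged.

(b) Correct the leading wrong digit, of place value $4^e$. The difference falls from above $\frac23 4^e$ to below $\frac13 4^e$.

(c) Every bit occurs in a digit of $U$ or $V$, always with a positive sign. The bits of $c$ occur in $U$, so they have $k\ge M^2$. The coefficients of $c$ and $g$ are at most $R=M/100$. ∎

The repair is where the second element of a 2-opt move is used. The next lemma lets one register write its successor into another.

**Lemma 7.** *Let $i\in\{0,1\}$, and let $\xi$ be a function with $|\xi|\le M^{-4}$. Suppose that $(w,w')$ is a local minimum of $c(w)+M^{-9}|F(w,w')|$, where*
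$$F(w,w')=M^8(A(w)-T)+\big(c(w')-g(w)\big)+M^{-3}(A(w')-iT)+\xi(w').$$
*Then $w$ is 1-valid with some input $y$, and $w'$ is $i$-valid with input $\operatorname{next}(y)$.*

*Proof.* The last two terms of $F$ total less than $\frac14$ in absolute value, and the last three at most $2R$.

Suppose that $w$ is not 1-valid, and repair it. If $c(w)$ is unchanged, then $|F|$ falls by at least $M^8-4R>0$. Otherwise the objective falls by at least $M/2-4RM^{-9}-R>0$. Hence $w$ is 1-valid, the first term of $F$ vanishes, and $g(w)=\operatorname{code}(\operatorname{next}(y))$.

If $c(w')\ne g(w)$, Lemma 6(b) decreases $|F|$ by at least $\frac12$. Hence $c(w')=g(w)$. So $w'$ has input $\operatorname{next}(y)$ and correct cost outputs.

If $w'$ were not $i$-valid, its repair would therefore leave $c(w')$ unchanged. It would decrease $|F|$ by at least $M^{-3}-2M^{-4}>0$. ∎

### B. Four Coordinates

**Theorem 3.** *Finding a locally 2-optimal partition of vectors in $\mathbb Z^4$ under the maximum norm is PLS-complete.*

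*Proof.* Take two registers $w_1,w_2$ and a bit $\sigma$. With $i=1$ and $\xi=0$ in Lemma 7, let $F_1=F(w_1,w_2)$ and $F_2=F(w_2,w_1)$. The four coordinates of $\Phi$ are
$$\Lambda\sigma+c(w_1)\pm M^{-9}F_1,\qquad \Lambda(1-\sigma)+c(w_2)\pm M^{-9}F_2,$$
where $\Lambda$ exceeds twice an upper bound on both functions $c(w_j)+M^{-9}|F_j|$.

Consider a local minimum. By symmetry, assume $\sigma=1$, so that
$$\|\Phi\|_\infty=\Lambda+c(w_1)+M^{-9}|F_1|.$$
By Lemma 7, both registers are 1-valid, with inputs $y$ and $\operatorname{next}(y)$. The norm is then $\Lambda+\operatorname{code}(y)$. Changing $\sigma$ gives norm at most $\Lambda+\operatorname{code}(\operatorname{next}(y))+M^{-9}R$. This change is not an improvement, so (5) holds. ∎

### C. Three Dimensions

To save a dimension, we use three registers in a cycle. Register $a$ writes its successor into register $a+1$, and is then erased while register $a+1$ holds the current solution. Register indices and coordinate indices are taken modulo 3. Set
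$$\theta=M^{-4},\quad\beta=M^{-5},\quad\alpha=M^{-8},\quad\epsilon=M^{-9},\quad\eta=M^{-11}.$$
Define nine linear forms on $\mathbb R^3$ by
$$\begin{aligned}
\varphi_a^\pm(u)&=u_a\pm\epsilon(u_{a+1}+\eta u_{a+2}),\\
\psi_a(u)&=u_a+\alpha(u_{a+1}-u_a/2)+\beta(u_{a+2}+u_a).
\end{aligned}$$
Let $\|u\|$ be the largest of their absolute values. This is a norm, since $\varphi_a^++\varphi_a^-=2u_a$. We need six edges of its unit ball.

**Lemma 8.** *For each pair $(\varphi_a^+,\varphi_a^-)$ and each pair $(-\varphi_{a+2}^-,\psi_a)$, there is a rational point, computable in polynomial time, at which both forms of the pair equal $1$ and the other seven have absolute value below $1$.*

*Proof.* Write $(X,Y,Z)=(u_a,u_{a+1},u_{a+2})$. On $[-1,1]^3$, a form with index $b$ differs from $u_b$ by at most $3\beta<\theta$. Its absolute value is therefore below $1$ whenever $|u_b|\le1-\theta$.

For the first pair, take $(X,Y,Z)=(1,\eta(1-\theta),-1+\theta)$. Then $\varphi_a^\pm=1$ and
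$$\psi_a=1+\alpha(Y-\tfrac12)+\beta\theta\in(0,1),$$
because $\beta\theta=\alpha/M$. The observation above covers the other six forms.

For the second pair, take
$$X=1-\kappa,\qquad Y=1-\theta,\qquad Z=-1+\epsilon(X+\eta Y).$$
Then $\varphi_{a+2}^-=-1$, and
$$\psi_a-1=-\kappa+\alpha(\tfrac12-\theta+\tfrac\kappa2)+\beta\big(\epsilon(X+\eta Y)-\kappa\big).$$
This affine function of $\kappa$ is positive at $\alpha/4$ and negative at $\alpha$. Let $\kappa$ be its root. The resulting point lies in $[-1,1]^3$, and the observation covers the forms with index $a+1$. The remaining four satisfy
$$\begin{aligned}
&0<\varphi_a^\pm\le1-\alpha/4+2\epsilon<1,\\
&\varphi_{a+2}^+=-1+2\epsilon(X+\eta Y)\in(-1,0),\\
&0>\psi_{a+2}=Z+\alpha(X-Z/2)+\beta(Y+Z)\ge-1+\alpha-\beta\theta>-1.
\end{aligned}$$
This proves the lemma. ∎

**Theorem 4.** *Finding a locally 2-optimal partition of vectors in $\mathbb Z^3$ is PLS-complete when the norm is the largest absolute value of nine linear forms given in the input.*

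*Proof.* *Construction.* Take registers $w_1,w_2,w_3$, and write $A_a,c_a,g_a$ for their values. Let $P^0=M^8A(0)$, where $0$ is the all-zero content. Define $P\in\mathbb R^3$ by
$$P_a=M^8A_{a-1}-g_{a-1}+c_a.$$
Both $|P_a|$ and $|P_a-M^8T|$ are at most $M^{11}/40$.

Let $\gamma=1-\alpha/2+\beta$. Define the writing objectives $W_a$ and the erasing objectives $E_a=\max(G_a,H_a)$ by
$$\begin{aligned}
W_a&=P_a-P^0+\epsilon\,|P_{a+1}-M^8T+\eta P_{a+2}|,\\
G_a&=-P_{a+2}+\epsilon(P_a-P^0)+\epsilon\eta P_{a+1}+\tfrac12,\\
H_a&=\gamma(P_a-P^0)+\alpha P_{a+1}+\beta P_{a+2}-\tfrac12M^3.
\end{aligned}$$
Each of the six objectives has the form $\max(\chi(P)+k,\ \chi'(P)+k')$, where $(\chi,\chi')$ is a pair from Lemma 8 and $k,k'$ are constants.

The two forms of a pair are linearly independent, so some rational $o$ has $\chi(o)=k$ and $\chi'(o)=k'$. Let $\hat p$ be the point from Lemma 8, and put $p=\Lambda\hat p+o$. For large $\Lambda$, the pair dominates the other seven forms at $p+P$, whatever the registers contain. Then $\|p+P\|$ equals $\Lambda$ plus the objective. The gaps in Lemma 8 are rationals of polynomial length, so one $\Lambda$ of polynomial length serves all six objectives. Call the resulting points $p_1,\dots,p_6$.

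Add six control bits $\sigma_j$, and let
$$\Phi=P+\sum_j\sigma_jp_j+\Big(\sum_j\sigma_j-1\Big)v,$$
where $\|v\|$ exceeds twice an upper bound on $\|P+\sum_j\sigma_jp_j\|$.

Consider a local minimum of $\|\Phi\|$. If $\sum_j\sigma_j\ne1$, changing one control bit to bring this sum closer to $1$ decreases the norm. So exactly one control bit is set, and it selects one objective. The registers form a local minimum of this objective. Moreover, its value is the smallest of the six, since changing two control bits selects any other. Let the selected objective be $W_a$ or $E_a$.

*Register $a+2$ is zero.* Otherwise, clear one of its set bits, whose coefficient in $A$ is $k\ge1$. By Lemma 6(c), $P_a$ falls by some $\lambda\ge M^8k-R\ge M^8k/2$. The value $P_{a+1}$ is unchanged, and $P_{a+2}$ falls by an amount between $0$ and $k/(100M)\le\epsilon\lambda/50$. Hence $W_a$, $G_a$ and $H_a$ all decrease strictly, a contradiction.

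Consequently, $P_a-P^0=c_a$ and $P_{a+2}=M^8A_{a+1}-g_{a+1}$. For all contents of the other two registers, the bounds on $P$ now give
$$\begin{gathered}
W_a\le M^2,\\
\big|G_a-(-M^8A_{a+1}+g_{a+1}+\tfrac12)\big|<\tfrac14,\\
\big|H_a-M^3(A_{a+1}-\tfrac12)\big|<\tfrac14M^3.
\end{gathered} \tag{6}$$
In particular,
$$A_{a+1}=0\ \Longrightarrow\ E_a=G_a\in\big(g_{a+1}+\tfrac14,\ g_{a+1}+\tfrac34\big). \tag{7}$$

*The selected objective is not $E_a$.* Suppose that it is. Then $E_a\le W_a\le M^2$. By (6), $A_{a+1}\ge1$ would give $H_a>M^3/4$, and $A_{a+1}\le-1$ would give $G_a>M^8$. So $A_{a+1}=0$. Thus $w_{a+1}$ is 0-valid and $g_{a+1}=c_{a+1}$.

By (7), $E_a=G_a$ for every content of $w_a$. Clearing a set bit of $w_a$ strictly decreases $P_{a+1}$, does not increase $P_a$, and leaves $P_{a+2}$ unchanged. It would therefore decrease $G_a$. Hence $w_a=0$, and
$$W_{a+1}=c_{a+1}+\epsilon\,|-g_{a+1}-M^8T+\eta P_a|<c_{a+1}+\tfrac14<E_a,$$
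where we used $\epsilon M^8T\le1/100$. This contradicts the minimality of $E_a$ among the six objectives.

*Reading off the solution.* The selected objective is thus $W_a$. Since $w_{a+2}=0$, it is the objective of Lemma 7 for $(w_a,w_{a+1})$, with $i=0$ and $\xi=-\eta g$. So $w_a$ is 1-valid with some input $y$, and $w_{a+1}$ is 0-valid with input $\operatorname{next}(y)$. By (7),
$$\operatorname{code}(y)=c_a\le W_a\le E_a<\operatorname{code}(\operatorname{next}(y))+1.$$
This is (5). ∎

**Corollary 1.** *Consider integer vectors under the maximum norm. If they span at most two dimensions, a locally 2-optimal partition can be found in polynomial time, for any number of coordinates. If they may span three dimensions, the problem is PLS-complete, already with nine coordinates.*

*Proof.* For the first claim, apply Theorems 1 and 2 to the norm induced on a plane containing the inputs. For the second, replace each input of Theorem 4 by the values of the nine forms on it, and clear denominators. ∎

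## VI. Conclusion

The tractability of locally 2-optimal partitions does not depend on the order of the real line. It holds in every normed plane and at every input precision, even though improving sequences can be exponentially long. For general norms it ends at dimension three, unless all of PLS is solvable in polynomial time.

The exponent of the planar algorithm is large, and we have not tried to optimize it. The three-dimensional hard norm depends on the instance. Our results therefore leave open the maximum norm with exactly three coordinates, and the Euclidean norm in each fixed dimension $d\ge3$.
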